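\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,bm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\I}{\mathbf I}
\newcommand{\1}{\mathbf 1}
\newcommand{\Om}{\bm\Omega}
\newcommand{\La}{\bm\Lambda}
\newcommand{\mPi}{\bm\Pi}
\newcommand{\wh}{\widehat}
\newcommand{\hth}{\widehat{\bm\theta}}
\newcommand{\hR}{\widehat{\mathbf R}_n}
\newcommand{\cR}{\check{\mathbf R}_n}
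\newcommand{\cG}{\mathcal G}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\pto}{\xrightarrow{\Pp}}

\title{A Spurious Factor in the Median-Centered\\ Spatial-Sign Covariance Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether centering the spatial-sign covariance matrix at the sample spatial median changes its leading eigenvalues when the dimension $p$ is proportional to the sample size $n$. For elliptical data with radius $R$ and $r\ge0$ pervasive factors, we prove that it creates an additional outlying eigenvalue exactly when $\E R^{-2}/(\E R^{-1})^2$ exceeds an explicit threshold. For spherical data the threshold is $1+\sqrt{n/p}$. We locate the outlier, show that its eigenvector is correlated with the estimation error of the median, and show that it can displace a true principal component. As $p/n$ increases, the threshold tends to one if and only if $r\le2$. At a regular spectral edge, the other leading bulk eigenvalues agree with their known-center counterparts beyond the Tracy--Widom scale. A single reweighting step removes the outlier and gives the Tracy--Widom law for every $r$ and every aspect ratio.
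\end{abstract}

\section{Introduction}

The spatial-sign covariance matrix (SSCM) is a standard basis for principal component and factor analysis of heavy-tailed data \citep{Loc99,VKO00}. One subtracts a center, usually the sample spatial median, and scales all residuals to the same length. Eigenvalues that stand apart from the rest are then read as factors. This presumes that estimating the center does not itself produce such an eigenvalue. For the sample covariance matrix the presumption is correct, since subtracting the sample mean instead of the true mean can only lower the eigenvalues. For the SSCM in fixed dimension it is supported by \citet{DVT14}.

One line of high-dimensional work concerns the SSCM spectrum as a whole. \citet{LZ17} studied its limiting distribution and linear spectral statistics under elliptical sampling. \citet{LWYZ22} allowed the center to be the sample spatial median, with a bounded population spectrum. The moment ratio that governs our results already enters the mean in their central limit theorem. Inference on spikes present in the population was developed by \citet{WYH26}.

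A second line concerns extreme eigenvalues. The transition at which a population spike separates from the bulk is due to \citet{BBP05}; see also \citet{BS06}, \citet{Paul07}, and, for separable models, \citet{DY21}. The Tracy--Widom laws of \citet{BPZ12} and \citet{PY12} for correlation matrices cover, by transposition, the spherical SSCM with known center. \citet{WXYZ22} and \citet{DXYZ23} treated covariance matrices whose column scales are independent of the directions. In a median-centered SSCM, every scale depends on its own direction and on the whole sample.

Our starting point is the work of \citet{FZW26} on a regularized Hotelling test under pervasive dependence. Their Theorem D.1 shows that median centering adds to the SSCM an indefinite rank-two matrix whose norm does not vanish. They invert the result at positive ridge values, where the Woodbury denominator stays positive. We ask whether that denominator has a zero at a negative ridge value beyond the bulk spectrum. Such a zero would be an eigenvalue produced by the centering alone. To our knowledge this possibility has not been examined, even for spherical data.

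We obtain four results. First, a spurious eigenvalue appears above an explicit threshold, and we find its limit and the overlap of its eigenvector with the error of the median. Second, the threshold depends qualitatively on the number of pervasive factors. With at most two, every nonconstant radius law in our model produces the outlier once $p/n$ is large. With three or more, some laws never do. Third, at a regular edge, centering inserts this one eigenvalue or none, and moves the following ones by $o_{\Pp}(n^{-2/3})$. Fourth, a reweighted matrix has no spurious eigenvalue and has the edge fluctuations of Gaussian data. The gap-ratio test of \citet{Ona09} is valid for this matrix, whereas for the SSCM its size tends to one above the threshold.

The expansion of \citet{FZW26} has a remainder of order $p^{-1/2}$, which exceeds the Tracy--Widom scale. We replace it by an exact constrained Rayleigh quotient and find the outlier by counting negative directions. The main technical step shows that the self-normalization of the signs, although also of order $p^{-1/2}$, is negligible at the edge. It combines the local law of \citet{Yang19} with Gaussian integration by parts. The final comparison adapts the eigenvalue sticking argument of \citet{KY13} and \citet{BKYY16}.

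Section~\ref{sec:main} states the transition, Section~\ref{sec:repair} introduces the reweighted matrix, Section~\ref{sec:examples} gives explicit examples, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendices~\ref{app:rep}--\ref{app:edge}.

\section{Model and asymptotic theory}\label{sec:main}

\paragraph{Notation.}
The symbol $\norm\cdot$ denotes the Euclidean or operator norm. Eigenvalues $\lambda_1(\cdot)\ge\lambda_2(\cdot)\ge\cdots$ are listed in decreasing order, and $n_+(\cdot)$ and $n_-(\cdot)$ count the positive and negative ones. The index $k$ is always fixed as $n\to\infty$.

\subsection{Elliptical model and spatial estimators}

We observe
\begin{equation}\label{eq:model}
 \bm X_i=\bm\theta+\xi_i^{-1}h_i^{-1/2}\Om^{1/2}\bm G_i,\qquad 1\le i\le n,
\end{equation}
where the $\bm G_i$ are independent $N(\m 0,\I_p)$ vectors and $\xi_i=R_i^{-1}$ is the inverse radius. We allow either $h_i=\norm{\bm G_i}^2/p$ for all $i$, which is the model of \citet{FZW26}, or $h_i=1$ for all $i$, which gives Gaussian scale mixtures.

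\begin{assumption}\label{ass}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item The $\xi_i>0$ are independent copies of a variable $\xi$ with a fixed law and finite moments of all orders. They are independent of the $\bm G_i$.
\item $p/n\to c\in(0,\infty)$.
\item $\tr\Om=p$. For a fixed $r\ge0$, $\Om$ has eigenvalues $p\tau_{1,p},\ldots,p\tau_{r,p}$ with $\tau_{a,p}\to\tau_a>0$. Its other eigenvalues, called bulk eigenvalues, lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges to $H$.
\item The largest bulk eigenvalue tends to $t_+=\max\operatorname{supp}H$, and $\int(t_+-t)^{-1}\dd H(t)=\infty$.
\end{enumerate}
\end{assumption}

Part (i) requires no moment of $R_i$ and covers every multivariate $t$ distribution. Part (iv) says that the population has no factors besides the $r$ pervasive ones. It holds for compound symmetry and for AR(1) matrices. Put
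\[
 m_j=\E\xi^j,\qquad \zeta=m_2/m_1^2\ge1,\qquad \mu_{0,p}=1-\sum_a\tau_{a,p}\to\mu_0=\int t\dd H(t).
\]
Let $\hth$ minimize $\sum_i\norm{\bm X_i-\bm t}$. The SSCM centered at $\bm t$, and its two versions of interest, are
\[
 \m R_n(\bm t)=\frac pn\sum_{i=1}^n\frac{(\bm X_i-\bm t)(\bm X_i-\bm t)^\top}{\norm{\bm X_i-\bm t}^2},
 \qquad \hR=\m R_n(\hth),\qquad \m B_n=\m R_n(\bm\theta).
\]

\subsection{The spurious eigenvalue}

As \citet{FZW26} observed, pervasive factors give the signs random scales distributed as
\[
 D=\Big(\mu_0+\sum_{a=1}^r\tau_aG_a^2\Big)^{-1}\le d_+:=1/\mu_0,
\]
with independent standard normal $G_a$. For $\sigma>d_+$, define $y$, $v$, $s>t_+$, and $u$ as functions of $\sigma$ by
\begin{equation}\label{eq:ysuv}
 y=\E\frac D{\sigma-D}=c\int\frac{t\dd H(t)}{s-t},\qquad
 v=\E\frac{D^2}{(\sigma-D)^2},\qquad u=c\int\frac{t^2\dd H(t)}{(s-t)^2}.
\end{equation}
Assumption~\ref{ass}(iv) ensures that $s$ exists and is unique. Set
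\[
 \Psi(\sigma)=\sigma sy,\qquad \vartheta(\sigma)=\frac{uv}{y^2},\qquad
 J(\sigma)=\frac{\sigma}{y^2}\Big(\E\frac{\sqrt D}{\sigma-D}\Big)^2.
\]
By Lemma~\ref{lem:calculus}, $\vartheta$ decreases strictly to zero and $J$ increases strictly to infinity. Define
\[
 \sigma_+=\inf\{\sigma>d_+:\vartheta(\sigma)<1\},\qquad \lambda_+=\Psi(\sigma_+),\qquad \zeta_c=J(\sigma_+),
\]
taking right limits if $\sigma_+=d_+$. The number $\lambda_+$ is the upper edge of the limiting spectrum, and $\Psi$ is strictly increasing on $(\sigma_+,\infty)$. If $\zeta>\zeta_c$, let $\sigma_\zeta>\sigma_+$ solve $J(\sigma_\zeta)=\zeta$.

\begin{theorem}\label{thm:transition}
Under Assumption~\ref{ass}, $\lambda_{r+k}(\m B_n)\pto\lambda_+$ for $k\ge1$ and $\lambda_{r+k}(\hR)\pto\lambda_+$ for $k\ge2$, whereas
\begin{equation}\label{eq:transition}
 \lambda_{r+1}(\hR)\pto
 \begin{cases}\lambda_+,&\zeta\le\zeta_c,\\ \Psi(\sigma_\zeta)>\lambda_+,&\zeta>\zeta_c.\end{cases}
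\end{equation}
If $\zeta>\zeta_c$, a unit eigenvector $\wh{\bm v}$ for $\lambda_{r+1}(\hR)$ satisfies
\begin{equation}\label{eq:overlap}
 \{\wh{\bm v}^\top(\hth-\bm\theta)\}^2\pto
 \frac{\Psi'(\sigma_\zeta)}{m_1^2\,\sigma_\zeta\,y(\sigma_\zeta)J'(\sigma_\zeta)}>0.
\end{equation}
\end{theorem}

Since $\norm{\hth-\bm\theta}=O_{\Pp}(1)$, the spurious component has a nonvanishing correlation with the error of the median. The denominator $D_\rho$ in equation (2.10) of \citet{FZW26}, continued to $\rho=-\Psi(\sigma)$, equals $m_1^2\sigma y^2\{J(\sigma)-\zeta\}$. Thus \eqref{eq:transition} locates the zero sought in the introduction. Their results concern positive ridge values and are unaffected.

\subsection{The role of the number of factors}

\begin{proposition}\label{prop:threshold}
Fix $H$ and $\tau_1,\ldots,\tau_r$. The threshold $\zeta_c$ exceeds one and is nonincreasing in $c$. As $c\to\infty$,
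\[
 \zeta_c-1\asymp c^{-1/2}\ \ (r=0),\qquad \zeta_c-1\asymp c^{-1/3}\ \ (r=1),\qquad \zeta_c-1\asymp1/\log c\ \ (r=2).
\]
For $r\ge3$,
\[
 \zeta_c\to\zeta_\infty=\left[1+\frac{\E\{(1+\sqrt{d_+/D})^{-1}\}}{\mu_0\,\E\{(\sum_a\tau_aG_a^2)^{-1}\}}\right]^2>1.
\]
\end{proposition}

Gaussian data, for which $\zeta=1$, therefore never produce the outlier. When $r\ge3$, the same holds at every aspect ratio for all laws with $\zeta\le\zeta_\infty$. The dichotomy reflects the local integrability of $\norm{\bm x}^{-2}$ on $\mathbb R^r$.

\subsection{The remaining eigenvalues}

We call the edge \emph{regular} if $\sigma_+>d_+$. By Lemma~\ref{lem:calculus}, this holds whenever $c<\mu_0^2\,\E\{(\sum_a\tau_aG_a^2)^{-2}\}$, and hence for every $c$ when $r\le4$. Let $\mPi$ project onto the pervasive eigenspace of $\Om$, and define the unobserved Gaussian sample covariance matrix
\[
 \m S_n=\frac1{n\mu_{0,p}}\sum_{i=1}^n(\I-\mPi)\Om^{1/2}\bm G_i\bm G_i^\top\Om^{1/2}(\I-\mPi).
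\]

\begin{theorem}\label{thm:stick}
Suppose Assumption~\ref{ass} holds, the edge is regular, and $\zeta\ne\zeta_c$. Let $\iota=1$ if $\zeta>\zeta_c$ and $\iota=0$ otherwise. For all $k\ge1$ and $\varepsilon>0$,
\[
 \lambda_{r+\iota+k}(\hR)-\lambda_{r+k}(\m B_n)=O_{\Pp}(n^{-7/10+\varepsilon}).
\]
If $r=0$, both eigenvalues equal $\lambda_k(\m S_n)+O_{\Pp}(n^{-7/10+\varepsilon})$.
\end{theorem}

Because $7/10>2/3$, estimating the center is invisible below the threshold even at the Tracy--Widom scale.

\section{Removing the spurious factor}\label{sec:repair}

The cause of the outlier is easiest to see without pervasive factors. For a function $\psi\ge0$ with $0<\E\{\psi(\xi)^2/\xi^2\}<\infty$, put
\[
 \bm\theta_\psi=\frac{\sum_i\psi(\xi_i)\bm X_i}{\sum_i\psi(\xi_i)},\qquad
 \zeta_\psi=\frac{m_2\,\E\{\psi(\xi)^2/\xi^2\}}{\{\E\psi(\xi)\}^2}.
\]

\begin{proposition}\label{prop:centers}
Under Assumption~\ref{ass} with $r=0$,
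\[
 \norm{\bm\theta_\psi-\bm\theta}^2\pto c\,\zeta_\psi/m_2,\qquad
 \lambda_1\{\m R_n(\bm\theta_\psi)\}\pto\Psi\{\max(\zeta_\psi,\sigma_+)\}.
\]
For $\psi(\xi)=\xi$, one has $\zeta_\psi=\zeta$ and $\norm{\hth-\bm\theta_\psi}\pto0$.
\end{proposition}

By the Cauchy--Schwarz inequality, $\zeta_\psi\ge1$, with equality only if $\psi(\xi)\propto\xi^2$ almost surely. The strength of the outlier is thus the inefficiency of the center relative to the best weighted mean. Since $\sigma_+\to1$ as $c\to\infty$, only inverse-square weights avoid the outlier at every aspect ratio. These weights also underlie the inverse norm sign test of \citet{FLM21}.

With pervasive factors, we measure distances after projecting the factors out. Let $\wh\mPi$ project onto the $r$ leading eigenvectors of $\hR$, and define
\[
 \omega_i=\frac p{\norm{(\I-\wh\mPi)(\bm X_i-\hth)}^2},\qquad
 \check{\bm\theta}=\frac{\sum_i\omega_i\bm X_i}{\sum_i\omega_i},\qquad
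 \cR=\frac1n\sum_{i=1}^n\omega_i(\bm X_i-\check{\bm\theta})(\bm X_i-\check{\bm\theta})^\top.
\]
By Lemma~\ref{lem:pencil}, the number of eigenvalues of $\hR$ above $\sqrt n$ is a consistent estimate of $r$, so the construction is feasible.

\begin{theorem}\label{thm:repair}
Under Assumption~\ref{ass}, with no restriction on $r$, $c$, or $\zeta$, for all $k\ge1$ and $\varepsilon>0$,
\[
 \lambda_{r+k}(\cR)=\lambda_k(\m S_n)+O_{\Pp}(n^{-7/10+\varepsilon}).
\]
\end{theorem}

Let $\mathcal T_1>\mathcal T_2>\cdots$ be the limits of the rescaled largest eigenvalues of the Gaussian orthogonal ensemble. Let $\mathcal O=(\lambda_{r+1}-\lambda_{r+2})/(\lambda_{r+2}-\lambda_{r+3})$ be the gap ratio used to test for an additional factor.

\begin{corollary}\label{cor:test}
Under Assumption~\ref{ass}, there are deterministic $e_n$ and $\gamma_n\asymp1$, not depending on the law of $\xi$, such that $\gamma_nn^{2/3}\{\lambda_{r+j}(\cR)-e_n\}$, $j\le k$, converge jointly in law to $\mathcal T_1,\ldots,\mathcal T_k$. Hence $\mathcal O(\cR)$ has the pivotal limit $(\mathcal T_1-\mathcal T_2)/(\mathcal T_2-\mathcal T_3)$. If $r=0$ and $\zeta<\zeta_c$, the same holds for $\hR$. If $\zeta>\zeta_c$, then $\mathcal O(\hR)\pto\infty$ for every $r$.
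\end{corollary}

\section{Explicit examples}\label{sec:examples}

For $\Om=\I_p$, we have $y=1/(\sigma-1)$, $s=1+c(\sigma-1)$, and $J(\sigma)=\sigma$. Hence $\zeta_c=1+c^{-1/2}$ and $\lambda_+=(1+\sqrt c)^2$. Above the threshold,
\[
 \lambda_1(\hR)\pto c\zeta+\frac\zeta{\zeta-1},\qquad
 \cos^2\angle(\wh{\bm v},\hth-\bm\theta)\pto\Big(1-\frac1\zeta\Big)\Big\{1-\frac1{c(\zeta-1)^2}\Big\}.
\]
The first limit is the one that a population spike of size $1+c(\zeta-1)$ would produce in Gaussian data. Table~\ref{tab:t} evaluates the formulas for multivariate $t$ laws.

\begin{table}[ht]
\centering
\caption{Limits for spherical multivariate $t_\nu$ data. At $c=100$ the bulk edge is $121$.}\label{tab:t}
\begin{tabular}{cccc}
\toprule
$\nu$&$\zeta$&Outlier when $c$ exceeds&Limit of $\lambda_1(\hR)$ at $c=100$\\
\midrule
1&$\pi/2$&3.07&159.83\\
3&$3\pi/8$&31.5&124.42\\
5&$45\pi/128$&91.6&121.02\\
\bottomrule
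\end{tabular}
\end{table}

The spurious component can also overtake a true component that is detectable.

\begin{proposition}\label{prop:mask}
Suppose Assumption~\ref{ass}(i)--(ii) holds and $\Om$, with $\tr\Om=p$, is proportional to $\I+(\ell-1)\bm e\bm e^\top$, where $\norm{\bm e}=1$ and
\[
 1+\sqrt c<\ell<1+c(\zeta-1).
\]
The squared inner product of $\bm e$ with the leading unit eigenvector of $\hR$ tends to zero in probability. For $\m B_n$, and for $\cR$ with $r=0$, it tends to $\{1-c/(\ell-1)^2\}/\{1+c/(\ell-1)\}>0$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

In proportional dimension, the SSCM can mistake the estimation error of the spatial median for a factor. We determined exactly when this happens and showed that one reweighting step prevents it. The results are asymptotic, and we report no simulations. We have not derived the fluctuations of the spurious eigenvalue itself. At $\zeta=\zeta_c$, and at the nonregular edges possible for $r\ge5$, our results for $\hR$ are of first order only.

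\appendix
\section{Exact representation and removal of the factors}\label{app:rep}

Throughout the appendices, $C$ and $c_0$ are positive constants that may change between lines. Statements about random quantities hold with probability tending to one. We write $A_n\lesssim b_n$ if $A_n=O_{\Pp}(n^\varepsilon b_n)$ for every $\varepsilon>0$. This appendix does not use Assumption~\ref{ass}(iv).

By equivariance, take $\bm\theta=\m0$ and $\Om=\diag(p\tau_{1,p},\ldots,p\tau_{r,p},\La)$. Write $\bm G_i^\top=(f_{1i},\ldots,f_{ri},\bm g_i^\top)$, $\bm Z_i=\Om^{1/2}\bm G_i$, and $\eta_i=\xi_ih_i^{1/2}$, so that $\bm X_i=\bm Z_i/\eta_i$. Let $\m G$ and $\m Z$ have columns $\bm g_i$ and $\bm Z_i$. Let $\bm\xi,\bm\eta,\bm f_a\in\mathbb R^n$ collect the corresponding scalars. Put
\[
 \m K=\frac1n\m G^\top\La\m G,\qquad Q_i=\mu_{0,p}+\sum_a\tau_{a,p}f_{ai}^2,\qquad
 \chi_i=\frac{\bm g_i^\top\La\bm g_i-\tr\La}p.
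\]
Then $\norm{\bm Z_i}^2/p=Q_i+\chi_i$. Set $\m Q=\diag(Q_i)$ and $\m D=\diag(D_i)=\m Q^{-1}$. The sigma-field $\mathcal F$ generated by $\bm\xi$ and the $\bm f_a$ is independent of $\m G$. Markov's inequality and standard Gaussian bounds give
\begin{equation}\label{eq:basic}
 \max_i(\xi_i+Q_i)\lesssim1,\qquad \max_i(|\chi_i|+|h_i-1|)\lesssim n^{-1/2},\qquad \norm{\m G}=O_{\Pp}(\sqrt n).
\end{equation}
All normalizing errors below will have the form
\begin{equation}\label{eq:form}
 \chi_i+p^{-1/2}\sum_a\alpha_a\xi_if_{ai}+\rho_i,\qquad \alpha_a=O_{\Pp}(1),\qquad \Big(\sum_i\rho_i^2\Big)^{1/2}\lesssim n^{-1/2}.
\end{equation}
In particular, their maximum over $i$ is $\lesssim n^{-1/2}$.

\begin{lemma}\label{lem:median}
We have $\norm\hth=O_{\Pp}(1)$. With $\wh q_i=\norm{\bm Z_i-\eta_i\hth}^2/p$, the differences $\wh q_i-Q_i$ have the form \eqref{eq:form}.
\end{lemma}

\begin{proof}
Let $\bm U_i=\bm X_i/\norm{\bm X_i}$. By \eqref{eq:basic}, $\min_i\norm{\bm X_i}\pto\infty$. For $\norm{\bm t}\le\norm{\bm X_i}/2$,
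\[
 \norm{\bm X_i-\bm t}-\norm{\bm X_i}+\bm U_i^\top\bm t
 =\frac{\norm{\bm t}^2-(\bm U_i^\top\bm t)^2}{\norm{\bm X_i-\bm t}+\norm{\bm X_i}-\bm U_i^\top\bm t}
 \ge\frac{\norm{\bm t}^2-(\bm U_i^\top\bm t)^2}{4\norm{\bm X_i}}\ge0.
\]
The set $I=\{i:\xi_i\ge m_1/2,\ Q_i\le9\mu_{0,p}/8\}$ has at least $c_0n$ elements. On it, $\norm{\bm X_i}\le C\sqrt p$ and $\norm{\mPi\bm U_i}^2\le1/8$. Splitting $\bm U_i$ into factor and bulk parts gives $\norm{\sum_I\bm U_i\bm U_i^\top}\le|I|/4+C\norm{\m G}^2/p\le|I|/2$. Hence, for bounded $\bm t$,
\[
 \sum_i(\norm{\bm X_i-\bm t}-\norm{\bm X_i})\ge c_0\sqrt n\norm{\bm t}^2-\norm{\bm t}\,\Big\lVert\sum_i\bm U_i\Big\rVert.
\]
Since $\E\norm{\sum_i\bm U_i}^2=n$, convexity proves the first claim.

Expanding $\wh q_i$ gives \eqref{eq:form} with $\alpha_a=-2\tau_{a,p}^{1/2}\wh\theta_a$ and
\[
 \rho_i=p^{-1/2}(\eta_i-\xi_i)\sum_a\alpha_af_{ai}-2p^{-1}\eta_i\bm Z_i^\top(\I-\mPi)\hth+p^{-1}\eta_i^2\norm\hth^2.
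\]
By \eqref{eq:basic}, each of these three vectors has norm $\lesssim n^{-1/2}$.
\end{proof}

For a symmetric $\m T$ that is positive definite on a subspace $V\subset\mathbb R^n$, define
\[
 \nu_k(\m T,V)=\max_{E\subset V,\ \dim E=k}\ \min_{\m0\ne\bm x\in E}\frac{\bm x^\top\m K\bm x}{\bm x^\top\m T\bm x}.
\]
Let $\wh{\bm a}=n^{-1/2}(\wh q_i^{1/2})_i$, $\bm a=n^{-1/2}(Q_i^{1/2})_i$, and $\check q_i=\eta_i^2/\omega_i$. To each of our three matrices we attach a pair $(\wh{\m T},\wh V)$ and an $\mathcal F$-measurable pair $(\m T,V)$:
\begin{equation}\label{eq:table}
\begin{array}{c|cc|cc}
 &\wh{\m T}&\wh V&\m T&V\\ \hline
 \hR&\diag(\wh q_i)-\wh{\bm a}\wh{\bm a}^\top&\{\bm\eta,\bm f_1,\ldots,\bm f_r\}^\perp&\m Q-\bm a\bm a^\top&\{\bm\xi,\bm f_1,\ldots,\bm f_r\}^\perp\\
 \m B_n&\diag(Q_i+\chi_i)&\{\bm f_1,\ldots,\bm f_r\}^\perp&\m Q&\{\bm f_1,\ldots,\bm f_r\}^\perp\\
 \cR&\diag(\check q_i)&\{\bm\eta,\bm f_1,\ldots,\bm f_r\}^\perp&\mu_{0,p}\I&\{\bm\xi,\bm f_1,\ldots,\bm f_r\}^\perp
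\end{array}
\end{equation}

\begin{lemma}\label{lem:pencil}
The differences $\check q_i-\mu_{0,p}$ have the form \eqref{eq:form}. In each row of \eqref{eq:table}:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item the eigenvalues of the matrix satisfy $|\lambda_{r+k}-\nu_k(\wh{\m T},\wh V)|\lesssim n^{-1}$, $\lambda_{r+1}=O_{\Pp}(1)$, and, if $r\ge1$, $1/\lambda_r\lesssim n^{-1}$;
\item there is a linear bijection $\bm x\mapsto\wh{\bm x}$ from $V$ to $\wh V$ with $\sup_{\bm x}\norm{\wh{\bm x}-\bm x}/\norm{\bm x}\lesssim n^{-1/2}$;
\item $|\nu_k(\wh{\m T},\wh V)-\nu_k(\m T,V)|\lesssim n^{-1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the first row. By Lemma~\ref{lem:median}, $\hth$ differs from every observation, so its score equation holds. It reads $\hth=\m Z\wh{\bm b}$, where $\wh b_i=\wh q_i^{-1/2}/\sum_j\eta_j\wh q_j^{-1/2}$. Therefore, exactly,
\begin{equation}\label{eq:exact}
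 \hR=n^{-1}\m Z\m N\m N^\top\m Z^\top,\qquad \m N=(\I-\wh{\bm b}\bm\eta^\top)\diag(\wh q_i^{-1/2}),\qquad \norm{\m N}=O_{\Pp}(1).
\end{equation}
We have $\m N\1=\m0$ and $\bm\eta^\top\m N=\m0$. If $\bm z\perp\1$ and $\bm x=\m N\bm z$, then $\bm z$ is the projection of $\diag(\wh q_i^{1/2})\bm x$ onto $\1^\perp$. Thus $\m N$ maps $\1^\perp$ bijectively onto $\bm\eta^\perp$, and $\norm{\bm z}^2=\bm x^\top\wh{\m T}\bm x\ge\norm{\bm x}^2/\norm{\m N}^2$.

Give $\bm\eta^\perp$ the inner product defined by $\wh{\m T}$, with norm $|\cdot|$. The nonzero eigenvalues of $\hR$ are those of the quadratic form
\[
 n^{-1}\norm{\m Z\bm x}^2=\bm x^\top\m K\bm x+\frac pn\sum_a\tau_{a,p}(\bm f_a^\top\bm x)^2
\]
on this space. The first summand has norm $K_0=O_{\Pp}(1)$. For $r=0$ this proves (a), so let $r\ge1$. The second summand has kernel $\wh V$. The Gram matrix of $n^{-1/2}(\bm\eta,\bm f_1,\ldots,\bm f_r)$ tends to $\diag(m_2,1,\ldots,1)$. Testing on the projections of the $\bm f_a$ onto $\bm\eta^\perp$, and using $\norm{\wh{\m T}}\lesssim1$, shows that its $r$th eigenvalue $L$ satisfies $1/L\lesssim n^{-1}$.

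Interlacing gives $\lambda_{r+k}\le\nu_k(\wh{\m T},\wh V)\le K_0$. Conversely, decompose $\bm x=\bm x_0+\bm x_1$ orthogonally with $\bm x_0\in\wh V$. Then
\[
 n^{-1}\norm{\m Z\bm x}^2\ge\bm x_0^\top\m K\bm x_0-2K_0^2L^{-1}|\bm x_0|^2+\tfrac12L|\bm x_1|^2.
\]
The min--max principle gives $\lambda_{r+k}\ge\min\{\nu_k(\wh{\m T},\wh V)-2K_0^2/L,\ L/2\}$ and $\lambda_r\ge L$. This proves (a) for $\hR$.

The matrix $n^{-1/2}\mPi\m Z\m N$ has $r$th singular value $\sqrt L$, and $n^{-1/2}(\I-\mPi)\m Z\m N$ has norm $O_{\Pp}(1)$. Wedin's theorem yields $\norm{\wh\mPi-\mPi}\lesssim n^{-1/2}$. Now
\[
 p\,\check q_i=\norm{(\I-\mPi)\bm Z_i+\bm\epsilon_i}^2,\qquad \bm\epsilon_i=(\mPi-\wh\mPi)\bm Z_i-\eta_i(\I-\wh\mPi)\hth.
\]
The $\bm\epsilon_i$ satisfy $\max_i\norm{\bm\epsilon_i}\lesssim1$ and lie in a common subspace of dimension at most $2r+1$. Hence
\[
 \sum_i\{\bm\epsilon_i^\top(\I-\mPi)\bm Z_i\}^2\le(2r+1)\max_i\norm{\bm\epsilon_i}^2\,\norm{(\I-\mPi)\m Z}^2\lesssim n.
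\]
So $\check q_i-\mu_{0,p}$ has the form \eqref{eq:form} with $\alpha_a=0$.

The matrices $\m B_n$ and $\cR$ have the representation \eqref{eq:exact} with, respectively,
\begin{equation}\label{eq:otherN}
 \m N=\diag\{(Q_i+\chi_i)^{-1/2}\},\qquad
 \m N=\diag(\check q_i^{-1/2})\Big(\I-\frac{\bm w\bm w^\top}{\norm{\bm w}^2}\Big),\quad w_i=\eta_i\check q_i^{-1/2}.
\end{equation}
These map $\mathbb R^n$ onto itself and $\bm w^\perp$ onto $\bm\eta^\perp$. In both cases $\norm{\bm z}^2=\bm x^\top\wh{\m T}\bm x$ for $\bm x=\m N\bm z$, so the proof of (a) applies unchanged.

Part (b) is trivial in the second row. In the other rows, let $\bm\xi'$ be the projection of $\bm\xi$ onto $\{\bm f_1,\ldots,\bm f_r\}^\perp$ and set
\[
 \wh{\bm x}=\bm x-\frac{(\bm\eta-\bm\xi)^\top\bm x}{\bm\eta^\top\bm\xi'}\,\bm\xi'.
\]
The bound follows from $\norm{\bm\eta-\bm\xi}\lesssim1$ and $\bm\eta^\top\bm\xi'/n\pto m_2$. The map is injective, and the two spaces have equal dimension. Finally, $\norm{\wh{\m T}-\m T}\lesssim n^{-1/2}$, $\norm{\m T}+\norm{\m K}\lesssim1$, and $\wh{\m T}\succeq\norm{\m N}^{-2}\I$ on $\wh V$. The Rayleigh quotients at $\bm x$ and $\wh{\bm x}$ therefore differ by $\lesssim n^{-1/2}$ uniformly, which proves (c).
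\end{proof}

Let $\m M$ be the Moore--Penrose inverse of the compression of $\m T$ to $V$. It is $\mathcal F$-measurable, and
\begin{equation}\label{eq:M}
 \nu_k(\m T,V)=\lambda_k(\m M^{1/2}\m K\m M^{1/2}).
\end{equation}

\section{Canonical equations and separable matrices}\label{app:sep}

\begin{lemma}\label{lem:calculus}
The function $\vartheta$ decreases strictly to zero, and $J'\ge J/\sigma>0$. On $(\sigma_+,\infty)$ we have $\Psi'>0$ and $y^2\le v\le c$. The edge is regular if $c<\mu_0^2\,\E\{(\sum_a\tau_aG_a^2)^{-2}\}$.
\end{lemma}

\begin{proof}
With $W=D/(\sigma-D)$ we have $-\sigma W'=W+W^2$. This and its analogue for $t/(s-t)$ give
\begin{equation}\label{eq:deriv}
 \sigma y'=-(y+v),\qquad \frac{\sigma s'}s=\frac{y+v}{y+u},\qquad
 \frac{\sigma\Psi'}\Psi=\frac{y(1-\vartheta)}{y+u},\qquad \frac{\mathrm d(sy)}{\mathrm dy}=\frac{su}{y+u}.
\end{equation}
By the Cauchy--Schwarz inequality, $-\sigma y^2(v/y)'=vy+2y\,\E W^3-v^2>0$. Likewise, $u/y$ is strictly decreasing in $s$. Both ratios vanish at infinity, which proves the claims on $\vartheta$ and $\Psi'$. The Cauchy--Schwarz inequality also gives $v\ge y^2$ and $u\ge y^2/c$, so $\vartheta<1$ implies $v\le c$. The regularity criterion follows because $v\uparrow\mu_0^2\,\E\{(\sum_a\tau_aG_a^2)^{-2}\}$ as $\sigma\downarrow d_+$.

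Finally, $(J/\sigma)^{1/2}$ is the mean of $D^{-1/2}$ under the law with density $W/y$. Its derivative is the covariance, under that law, of $D^{-1/2}$ and $-1/(\sigma-D)$. Both are decreasing in $D$, so the covariance is nonnegative.
\end{proof}

We use the following global law \citep{HLN07,HLNV13}. Let $\m M$ be deterministic, positive semidefinite, and bounded, with spectral distribution tending to the law of $D$. Put $\m W=n^{-1}\La^{1/2}\m G\m M\m G^\top\La^{1/2}$. For $z\in\mathbb C_+$, the system
\begin{equation}\label{eq:canon}
 \delta=-\frac cz\int\frac{t\dd H(t)}{1+\tilde\delta t},\qquad \tilde\delta=-\frac1z\,\E\frac D{1+\delta D}
\end{equation}
has a unique solution in $\mathbb C_+^2$, and $n^{-1}\tr\La(\m W-z)^{-1}\pto\delta(z)$. The spectral distribution of $\m M^{1/2}\m K\m M^{1/2}$ tends to the law $\mu$ with Stieltjes transform $-z^{-1}\E(1+\delta D)^{-1}$. By \eqref{eq:ysuv}, near infinity the solution is $(\delta,\tilde\delta)=(-1/\sigma,-1/s)$ at $z=\Psi(\sigma)$. Thus $Y(\lambda)=\int x(\lambda-x)^{-1}\dd\mu(x)$ satisfies $Y\circ\Psi=y$ near infinity.

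At a regular edge, part (b) of the next lemma is contained in \citet{DY21}. The proof below also covers $\sigma_+=d_+$.

\begin{lemma}\label{lem:sep}
Let $\m M$ be as above.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item If $\sigma>\limsup\norm{\m M}$ and $s(\sigma)>\limsup\norm\La$, then $\lambda_1(\m W)\le\Psi(\sigma)+o_{\Pp}(1)$. Here $\norm\La\to t_+$ is not required.
\item If $\lambda_1(\m M)\to\beta$ and $\lambda_2(\m M)\to d_+$, then $\lambda_1(\m W)\pto\Psi\{\max(\beta,\sigma_+)\}$ and $\lambda_k(\m W)\pto\lambda_+$ for $k\ge2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We use the comparison of \citet{Gor85}. Let $\bm x$ and $\bm z$ range over the images of the unit spheres under $\La^{1/2}$ and $\m M^{1/2}$. For independent standard Gaussian $g_0$, $\bm g$, and $\bm h$, consider the processes
\[
 \bm x^\top\m G\bm z+g_0\norm{\bm x}\norm{\bm z}\qquad\text{and}\qquad \norm{\bm z}\,\bm g^\top\bm x+\norm{\bm x}\,\bm h^\top\bm z.
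\]
The covariance of the first exceeds that of the second by $(\norm{\bm x}\norm{\bm x'}-\bm x^\top\bm x')(\norm{\bm z}\norm{\bm z'}-\bm z^\top\bm z')\ge0$, and their variances agree. By Slepian's and Jensen's inequalities, $\E\norm{\La^{1/2}\m G\m M^{1/2}}$ is at most the expected maximum of the second.

Let $A_1=\bm g^\top\La(s-\La)^{-1}\bm g$ and $A_2=\bm h^\top\m M(\sigma-\m M)^{-1}\bm h$. Two applications of the Cauchy--Schwarz inequality bound the second process by
\[
 \norm{\bm z}\{A_1(s-\norm{\bm x}^2)\}^{1/2}+\norm{\bm x}\{A_2(\sigma-\norm{\bm z}^2)\}^{1/2}\le\{s\sigma\max(A_1,A_2)\}^{1/2}.
\]
Both $A_1/n$ and $A_2/n$ tend to $y$ in $L^2$. Gaussian concentration of the operator norm completes the proof of (a).

(b) We first show that $x_+=\max\operatorname{supp}\mu\ge\lambda_+$. Otherwise $Y\circ\Psi=y$ on all of $(\sigma_+,\infty)$ by analytic continuation. Write $\mathcal S(y)=sy$, regarded as a function of $y\in(0,\infty)$. By \eqref{eq:deriv}, $\phi(\lambda)=\lambda/\mathcal S\{Y(\lambda)\}$ is analytic with positive derivative on $(x_+,\infty)$, and it inverts $\Psi$. So $\Psi=\phi^{-1}$ and $y=Y\circ\phi^{-1}$ extend analytically across $\sigma_+$, with $\Psi'(\sigma_+)>0$. If $\sigma_+>d_+$, this contradicts $\vartheta(\sigma_+)=1$. If $\sigma_+=d_+$, it contradicts Pringsheim's theorem for $y=\sum_{j\ge1}\sigma^{-j}\E D^j$. Hence $\lambda_k(\m W)\ge\lambda_+-o_{\Pp}(1)$ for every $k$.

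By rotational invariance, take $\m M$ diagonal and write $\m W=\m W_0+n^{-1}\lambda_1(\m M)\La^{1/2}\bm g_1\bm g_1^\top\La^{1/2}$, with $\m W_0$ independent of $\bm g_1$. Part (a), with $\sigma\downarrow\sigma_+$, gives $\lambda_2(\m W)\le\norm{\m W_0}\le\lambda_++o_{\Pp}(1)$. For $\lambda>\lambda_+$, we have $\lambda_1(\m W)>\lambda$ if and only if
\[
 n^{-1}\lambda_1(\m M)\,\bm g_1^\top\La^{1/2}(\lambda-\m W_0)^{-1}\La^{1/2}\bm g_1>1.
\]
The bound on $\norm{\m W_0}$ extends the global law to this real $\lambda$, so the left side tends to $\beta/\Psi^{-1}(\lambda)$. This proves (b).
\end{proof}

\section{Proofs of the first-order results}\label{app:first}

Let $\m C_0$ have the $m$ columns $n^{-1/2}\bm\xi,n^{-1/2}\bm f_1,\ldots,n^{-1/2}\bm f_r$, omitting the first in the second row of \eqref{eq:table}. These columns form a basis of $V^\perp$. Put $\m C=(\bm a,\m C_0)$, and let $\bm e_j$ denote coordinate vectors.

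\begin{lemma}\label{lem:count}
For every invertible symmetric $\bm\Delta$ and every $\gamma>0$,
\begin{align}
 n_-(\bm\Delta|_V)&=n_-(\bm\Delta)+n_+(\m C_0^\top\bm\Delta^{-1}\m C_0)-m,\label{eq:count0}\\
 n_-\{(\bm\Delta-\gamma\bm a\bm a^\top)|_V\}&=n_-(\bm\Delta)+n_+(\m C^\top\bm\Delta^{-1}\m C-\gamma^{-1}\bm e_1\bm e_1^\top)-m.\label{eq:count}
\end{align}
\end{lemma}

\begin{proof}
For symmetric $\m A$, the matrix $\left(\begin{smallmatrix}\m A&\m C_0\\ \m C_0^\top&\m0\end{smallmatrix}\right)$ has $n_-(\m A|_V)+m$ negative eigenvalues \citep{CC84}. Inertia is additive over Schur complements, so eliminating $\m A=\bm\Delta$ gives \eqref{eq:count0}. For \eqref{eq:count}, compute $n_-$ of $\left(\begin{smallmatrix}\bm\Delta&\m C\\ \m C^\top&\gamma^{-1}\bm e_1\bm e_1^\top\end{smallmatrix}\right)$ in two ways, eliminating either $\bm\Delta$ or the pivot $\gamma^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:transition}]
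The number of eigenvalues of $\m M$ above $\sigma>0$ is $n_-\{(\m T-\sigma^{-1}\I)|_V\}$. Apply Lemma~\ref{lem:count} with $\bm\Delta=\m Q-\sigma^{-1}\I$ and $\gamma=1$. In the first two rows of \eqref{eq:table}, this number differs from $\#\{i:D_i>\sigma\}$ by at most $r+1$. The spectral distribution of $\m M$ therefore tends to the law of $D$. In the second row $\norm{\m M}\le1/\mu_{0,p}$. The claim on $\m B_n$ follows from Lemma~\ref{lem:pencil}, \eqref{eq:M}, and Lemma~\ref{lem:sep} applied conditionally on $\mathcal F$.

In the first row, fix $\sigma>d_+$. Then $\bm\Delta^{-1}=\diag\{\sigma D_i/(\sigma-D_i)\}$ is positive definite. The law of large numbers and the symmetry of each $f_{ai}$ give
\begin{equation}\label{eq:L}
 \m C^\top\bm\Delta^{-1}\m C-\bm e_1\bm e_1^\top\pto\m L(\sigma)=
 \begin{pmatrix}y&m_1y\sqrt{\sigma J}\\ m_1y\sqrt{\sigma J}&m_2\sigma y\end{pmatrix}
 \oplus\diag\Big(\E\frac{\sigma DG_a^2}{\sigma-D}\Big)_{a\le r}.
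\end{equation}
The $2\times2$ block has positive trace and determinant $m_1^2\sigma y^2\{\zeta-J(\sigma)\}$. The other block is positive definite. By \eqref{eq:count}, $\m M$ has exactly one eigenvalue above $\sigma$ if $J(\sigma)<\zeta$, and none if $J(\sigma)>\zeta$. Thus
\[
 \lambda_2(\m M)\pto d_+,\qquad \lambda_1(\m M)\pto\beta=\inf\{\sigma>d_+:J(\sigma)>\zeta\}.
\]
We have $\beta>\sigma_+$ exactly when $\zeta>\zeta_c$, and then $\beta=\sigma_\zeta$. Lemmas~\ref{lem:pencil} and~\ref{lem:sep} give all the eigenvalue limits.

For the eigenvector, fix $t>0$. The matrix $\hR+t\,\hth\hth^\top$ has the representation \eqref{eq:exact} with $\m N$ replaced by $\m N_t=\m N+\sqrt t\,\wh{\bm b}\1^\top$. If $\bm x=\m N_t\bm z$, then $\bm\eta^\top\bm x=\sqrt t\,\1^\top\bm z$, and $\bm z-\diag(\wh q_i^{1/2})\bm x$ is a multiple of $\1$. Hence
\[
 \norm{\bm z}^2=\bm x^\top\wh{\m T}\bm x+(\bm\eta^\top\bm x)^2/(tn).
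\]
The proof of Lemma~\ref{lem:pencil} now applies with $\m T+\bm\xi\bm\xi^\top/(tn)$ on $\{\bm f_1,\ldots,\bm f_r\}^\perp$. In the proof of Lemma~\ref{lem:count}, the corner block becomes $\bm e_1\bm e_1^\top-t\bm e_2\bm e_2^\top$. Its negative pivot replaces the lost constraint, so the constant $m$ is unchanged.

The only effect on \eqref{eq:L} is to add $t$ to the $(2,2)$ entry. The determinant becomes $y\{t-m_1^2\sigma y(J-\zeta)\}$. For small $t$ it changes sign at a point $\sigma(t)$ near $\sigma_\zeta$, with
\[
 \sigma'(0)=\{m_1^2\sigma_\zeta y(\sigma_\zeta)J'(\sigma_\zeta)\}^{-1},\qquad
 \lambda_{r+1}(\hR+t\,\hth\hth^\top)\pto\Psi\{\sigma(t)\}.
\]
On the other hand, $\lambda_{r+1}(\hR)$ is separated from the other eigenvalues by a constant and $\norm\hth=O_{\Pp}(1)$. Perturbation of a simple eigenvalue gives
\[
 \lambda_{r+1}(\hR+t\,\hth\hth^\top)=\lambda_{r+1}(\hR)+t(\wh{\bm v}^\top\hth)^2+t^2O_{\Pp}(1),
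\]
uniformly in $t$. Letting $n\to\infty$ and then $t\downarrow0$ proves \eqref{eq:overlap}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Factoring $\sigma-D$ gives
\begin{equation}\label{eq:Jalt}
 \sqrt{J(\sigma)}=1+\frac1{y(\sigma)}\,\E\frac1{1+\sqrt{\sigma/D}}.
\end{equation}
Since $y(\sigma_+)\le\sqrt c$, we have $\zeta_c>1$. For fixed $\sigma$, the quantities $y$, $v$, and $J$ do not depend on $c$, while $s$ increases to infinity with $c$. Hence $u/y$ decreases to zero, and $\sigma_+\downarrow d_+$. Moreover, $y\uparrow\mu_0\E\{(\sum_a\tau_aG_a^2)^{-1}\}$ as $\sigma\downarrow d_+$, and this limit is finite exactly when $r\ge3$. This proves monotonicity and the formula for $\zeta_\infty$.

Let $r\le2$ and evaluate at $\sigma_+$, where $uv=y^2$. From $c\mu_0/s\le y\le\sqrt c$ we get $s\to\infty$. Hence $u\asymp y^2/c$ and $v\asymp c$. Put $x=\sigma_+-d_+$. Since $\Pp(d_+-D\le t)\asymp t^{r/2}$ for small $t$, the pair $(y,v)$ has order $(x^{-1},x^{-2})$, $(x^{-1/2},x^{-3/2})$, and $(\log(1/x),x^{-1})$ for $r=0,1,2$. Thus $y$ has order $c^{1/2}$, $c^{1/3}$, and $\log c$, respectively. Now use \eqref{eq:Jalt}.
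\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:centers}]
Put $b_i=\psi(\xi_i)/\{\xi_i\sum_j\psi(\xi_j)\}$. Then $\bm b^\top\bm\xi=1$, $n\norm{\bm b}^2\pto\zeta_\psi/m_2$, and $\bm\theta_\psi=\m Z\diag(h_i^{-1/2})\bm b=\m Z\bm b+o_{\Pp}(1)$. Given $\mathcal F$, $\m Z\bm b$ is $N(\m0,\norm{\bm b}^2\Om)$, which gives the first limit. It follows that $\norm{\bm Z_i-\eta_i\bm\theta_\psi}^2/p\to1$ uniformly in $i$. As in \eqref{eq:exact},
\begin{equation}\label{eq:r0}
 \norm{\m R_n(\bm\theta_\psi)-n^{-1}\m Z\m M_\psi\m Z^\top}\pto0,\qquad \m M_\psi=(\I-\bm b\bm\xi^\top)(\I-\bm\xi\bm b^\top).
\end{equation}
The matrix $\m M_\psi$ is the identity on $\{\bm b,\bm\xi\}^\perp$, annihilates $\bm\xi$, and has trace $n-2+\norm{\bm b}^2\norm{\bm\xi}^2$. Its eigenvalues are therefore $\norm{\bm b}^2\norm{\bm\xi}^2,1,\ldots,1,0$, and the first tends to $\zeta_\psi$. Lemma~\ref{lem:sep} gives the second limit. For $\psi(\xi)=\xi$, Lemma~\ref{lem:median} gives $\sqrt n\norm{\wh{\bm b}-\bm b}\pto0$. This proves the last claim and shows that $\hR$ also satisfies \eqref{eq:r0}.
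\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:mask}]
Let $\m A_\ell=\I+(\ell-1)\bm e\bm e^\top$ and $\m W_\ell=n^{-1}\m A_\ell^{1/2}\m G\m M_\psi\m G^\top\m A_\ell^{1/2}$ with $\psi(\xi)=\xi$. Relation \eqref{eq:r0} does not use Assumption~\ref{ass}(iv), so $\norm{\hR-\m W_\ell}\pto0$. The hypothesis implies $\zeta>\sigma_+$.

For $1\le\ell'<s(\zeta)=1+c(\zeta-1)$, we have $\lambda_1(\m W_{\ell'})\pto\Psi(\zeta)$. The lower bound follows from $\m A_{\ell'}\succeq\I$ and Lemma~\ref{lem:sep}(b), and the upper bound from Lemma~\ref{lem:sep}(a) with $\sigma\downarrow\zeta$. Choose $\ell'\in(\ell,s(\zeta))$ and put $\m E=\m A_{\ell'/\ell}^{1/2}$. Since $\hR\succeq\lambda_1(\hR)\wh{\bm v}\wh{\bm v}^\top$,
\[
 \lambda_1(\m W_{\ell'})+o_{\Pp}(1)=\lambda_1(\m E\hR\m E)\ge\lambda_1(\hR)\{1+(\ell'/\ell-1)(\bm e^\top\wh{\bm v})^2\}.
\]
Hence $\bm e^\top\wh{\bm v}\pto0$. By \eqref{eq:otherN}, $\m B_n$ and $\cR$ are within $o_{\Pp}(1)$ in norm of Gaussian sample covariance matrices with population $\m A_\ell$ and $n$ or $n-1$ degrees of freedom. For these, the top eigenvalue is isolated and the overlap has the stated limit \citep{Paul07,BKYY16}.
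\end{proof}

\section{Proofs at the Tracy--Widom scale}\label{app:edge}

We treat the rows of \eqref{eq:table} together. In the first two, the edge is assumed regular. In the third, redefine $\m Q=\m D^{-1}=\mu_{0,p}\I$ and replace $D$ by the constant $d_+$ in \eqref{eq:ysuv}. That edge is always regular, because $v\to\infty$ as $\sigma\downarrow d_+$.

Put $\m K^0=\m D^{1/2}\m K\m D^{1/2}$ and $\cG(z)=(z-\m K^0)^{-1}$. Let $\sigma_n$, $s_n$, and $e_n$ be the analogues of $\sigma_+$, $s(\sigma_+)$, and $\lambda_+$ computed from $(p-r)/n$ and the spectra of $\La$ and $\m D$. The empirical version of $\vartheta$ is monotone and converges pointwise. Hence
\begin{equation}\label{eq:regular}
 \sigma_n\pto\sigma_+>d_+,\qquad s_n\pto s(\sigma_+)>t_+.
\end{equation}
So $1-\norm{\m D}/\sigma_n$ and $1-\norm\La/s_n$ are bounded away from zero. Also, $\La$ and $\m D$ are bounded and their spectra do not concentrate at zero. These are conditions (2.18) and (2.5) of \citet{Yang19}. We work on an event determined by $\m D$, of probability tending to one, on which they hold with fixed constants.

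Write $A_n\prec b_n$ if, for every $\varepsilon>0$, the conditional probability of $|A_n|>n^\varepsilon b_n$ given $\mathcal F$ decays faster than any power of $n$. Lemma 2.6 and Theorems 3.6 and 3.8 of \citet{Yang19} give the following local law and rigidity estimates.
\begin{enumerate}[label=(Y\arabic*),leftmargin=3em]
\item Uniformly over $\mathcal F$-measurable unit vectors $\bm x,\bm x'$ and over $z$ with $|z-e_n|\le c_0$ and $\operatorname{Im}z\ge n^{-9/10}$,
\[
 \bm x^\top\{\cG(z)-e_n^{-1}(\I-\m D/\sigma_n)^{-1}\}\bm x'\prec(n\operatorname{Im}z)^{-1/2}+|z-e_n|^{1/2}.
\]
\item $\lambda_k(\m K^0)-e_n\prec n^{-2/3}$. For small $\varepsilon>0$, the number of eigenvalues of $\m K^0$ above $e_n-n^{-2/3+\varepsilon}$ is $\prec n^{3\varepsilon/2}$.
\end{enumerate}
By a net argument, (Y1) holds simultaneously in $z$. Set
\[
 \kappa=n^{-3/5},\qquad \lambda_0=e_n+\kappa,\qquad \m A=\lambda_0\m Q-\m K.
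\]
By (Y2), $\m A\succeq\kappa\m Q/2$. The next lemma shows that the normalizing errors are small relative to $\m A$, although they can be much larger than its smallest eigenvalue.

\begin{lemma}\label{lem:relative}
If $\m E$ is diagonal with entries of the form \eqref{eq:form}, then $\norm{\m A^{-1/2}\m E\m A^{-1/2}}\lesssim n^{-1/10}$. In the first row, $\bm a^\top\m A^{-1}\bm a=O_{\Pp}(1)$.
\end{lemma}

\begin{proof}
Let $z_1=e_n+(1+\mathrm i)\kappa$ and $z_2=e_n+(1+\mathrm i)n^{-2/5}$, and define
\[
 \m P=\operatorname{Re}\cG(z_1)-2\operatorname{Im}\cG(z_1),\qquad \m P_2=\operatorname{Re}\cG(z_2),\qquad \m P_1=\m P-\m P_2.
\]
For $x\ge\kappa/2$ we have $(x+2\kappa)/(x^2+\kappa^2)\ge1/x$. On the event $\lambda_1(\m K^0)\le e_n+\kappa/2$, therefore,
\begin{equation}\label{eq:order}
 \m P\succeq(\lambda_0-\m K^0)^{-1}\succeq\m P_2\succeq\m0,\qquad \norm{\m P_2}\le n^{2/5}.
\end{equation}
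The error in (Y1) is $O(n^{-1/5})$ at both points, and the approximating matrix is real and diagonal. Thus
\begin{equation}\label{eq:entries}
 P_{ii}\prec1,\qquad P_{ij}\prec n^{-1/5}\quad(i\ne j),\qquad (\m P_1)_{ij}\prec n^{-1/5}\quad(\text{all }i,j).
\end{equation}
Similarly, $\bm a^\top\m A^{-1}\bm a\le n^{-1}\1^\top\m P\1=O_{\Pp}(1)$.

Put $\m U=\m D\m E=\diag(U_i)$ and $\bm\Xi=(\m P_1^{1/2},\m P_2^{1/2})$, so that $\m P=\bm\Xi\bm\Xi^\top$. By \eqref{eq:order},
\[
 \norm{\m A^{-1/2}\m E\m A^{-1/2}}\le\norm{\bm\Xi^\top\m U\bm\Xi}\le2\{\tr(\m P_1\m U\m P\m U)\}^{1/2}+\norm{\m P_2}\norm{\m U}.
\]
The last term is $\lesssim n^{-1/10}$. By the triangle inequality we may treat the components of \eqref{eq:form} separately and drop the scalars $\alpha_a$. It remains to prove, for each component, that
\begin{equation}\label{eq:trace}
 \tr(\m P_1\m U\m P\m U)=\sum_{i,j}(\m P_1)_{ij}P_{ij}U_iU_j\lesssim n^{-1/5}.
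\end{equation}
The terms with $i=j$ obey this bound by \eqref{eq:entries}. For $U_i=D_i\rho_i$, the other terms contribute $\lesssim n^{-2/5}\cdot n\sum_i\rho_i^2\lesssim n^{-2/5}$. For $U_i=p^{-1/2}D_i\xi_if_{ai}$, condition on everything except the signs of the $f_{ai}$. The matrices $\m P$ and $\m P_1$ do not depend on these signs, so the terms with $i\ne j$ have mean zero. The trace is nonnegative, and Markov's inequality gives \eqref{eq:trace}.

Finally let $U_i=D_i\chi_i$, and take expectations given $\mathcal F$. Put $\mathcal L_i=(\La\bm g_i)^\top\nabla_{\bm g_i}$. For $i\ne j$, Gaussian integration by parts gives
\begin{equation}\label{eq:ibp}
 \E\{\chi_i\chi_j(\m P_1)_{ij}P_{ij}\}=p^{-2}\,\E\,\mathcal L_i\mathcal L_j\{(\m P_1)_{ij}P_{ij}\}.
\end{equation}
Let $z$ be $z_1$, $z_2$, or a conjugate. By the Schur complement formula, the block of $\cG(z)$ on $\{i,j\}$ is $\cG_{[ij]}=z^{-1}(\I_2-\m H)^{-1}$, where
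\[
 H_{ll'}=(D_lD_{l'})^{1/2}\bm g_l^\top\m F\bm g_{l'},\qquad
 \m F=\frac1n\La^{1/2}\Big(z-\frac1n\sum_{l\ne i,j}D_l\La^{1/2}\bm g_l\bm g_l^\top\La^{1/2}\Big)^{-1}\La^{1/2}.
\]
The matrix $\m F$ is independent of $\bm g_i$ and $\bm g_j$, and $\norm{\m F}\le Cn^{-2/5}$. Deleting columns lowers eigenvalues and $\operatorname{Re}z\ge\lambda_0$, so its trace norm is at most $C+Cn^{-1}\tr\m P\prec1$. Its Frobenius norm is therefore $\prec n^{-1/5}$.

Consider the class of $2\times2$ matrices with diagonal entries $\prec1$ and off-diagonal entries $\prec n^{-1/5}$. It is closed under sums and products, and it contains $\cG_{[ij]}$ by (Y1). It also contains $\mathcal L_i\m H$, $\mathcal L_j\m H$, and $\mathcal L_i\mathcal L_j\m H$. Indeed, $\mathcal L_i$ replaces an occurrence of $\bm g_i$ by $\La\bm g_i$. The diagonal entries are then Gaussian quadratic forms controlled by the trace norm of $\m F$. The off-diagonal entries are bilinear in the independent vectors $\bm g_i,\bm g_j$ and are controlled by its Frobenius norm.

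Since $\mathcal L_i\cG_{[ij]}=z\,\cG_{[ij]}(\mathcal L_i\m H)\cG_{[ij]}$, each of $\cG_{ij}$, $\mathcal L_i\cG_{ij}$, $\mathcal L_j\cG_{ij}$, and $\mathcal L_i\mathcal L_j\cG_{ij}$ is $\prec n^{-1/5}$. All these variables have polynomially bounded moments, so the bounds pass to expectations. Thus \eqref{eq:ibp} is $O(n^{-12/5+\varepsilon})$, and the trace in \eqref{eq:trace} has mean $O(n^{-1/5+\varepsilon})$. The trace is nonnegative outside an event whose probability decays faster than any power of $n$. Markov's inequality again gives \eqref{eq:trace}.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:stick} and~\ref{thm:repair}]
Set $\iota=0$ in the second and third rows of \eqref{eq:table}, and delete all terms involving $\bm a$ or $\wh{\bm a}$ there. We prove that, in each row,
\begin{equation}\label{eq:goal}
 |\nu_{k+\iota}(\wh{\m T},\wh V)-\lambda_k(\m K^0)|\lesssim n^{-7/10}.
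\end{equation}
This and Lemma~\ref{lem:pencil}(a) imply both theorems. Indeed, $\m K^0$ is the same in the first two rows. It has the nonzero eigenvalues of $\m S_n$ in the third row, and in every row when $r=0$.

Let $\norm{\bm x}_A^2=\bm x^\top\m A\bm x$. We have $\norm{\bm x}\le Cn^{3/10}\norm{\bm x}_A$, $\norm{\m A}\lesssim1$, and $\norm{\wh{\bm a}-\bm a}\lesssim n^{-1/2}$. Lemmas~\ref{lem:pencil}(b) and~\ref{lem:relative} give, uniformly on $V$,
\[
 \norm{\wh{\bm x}-\bm x}_A+|\wh{\bm a}^\top\wh{\bm x}-\bm a^\top\bm x|\lesssim n^{-1/5}\norm{\bm x}_A,\qquad |\bm a^\top\bm x|\lesssim\norm{\bm x}_A.
\]
If $|\lambda-e_n|\le\kappa$, then $-3\m A\preceq\lambda\m Q-\m K\preceq\m A$. Fix a small $\varepsilon>0$ and put $\epsilon_n=n^{-1/10+\varepsilon}$. Applying Lemma~\ref{lem:relative} to the error in the diagonal matrix in \eqref{eq:table}, we obtain, for all such $\lambda$ and all $\bm x\in V$,
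\[
 |\wh{\bm x}^\top(\lambda\wh{\m T}-\m K)\wh{\bm x}-\bm x^\top(\lambda\m T-\m K)\bm x|\le\epsilon_n\norm{\bm x}_A^2.
\]
The number of $\nu_j(\wh{\m T},\wh V)$ above $\lambda$ therefore lies between the negative indices on $V$ of the two matrices
\begin{equation}\label{eq:sandwich}
 \lambda\m T-\m K\pm\epsilon_n\m A=(1\pm\epsilon_n)\lambda'(\bm\Delta-\gamma\bm a\bm a^\top),\qquad
 \lambda'=\frac{\lambda\pm\epsilon_n\lambda_0}{1\pm\epsilon_n},\quad \bm\Delta=\m Q-\frac{\m K}{\lambda'}.
\end{equation}
Here $\gamma=\lambda/\{(1\pm\epsilon_n)\lambda'\}\to1$ and $|\lambda'-\lambda|\le4\epsilon_n\kappa$.

Put $\delta_n=n^{-7/10+2\varepsilon}$. Let $\mathcal I_n$ be the set of $\lambda$ with $|\lambda-e_n|\le\kappa$ whose distance from the spectrum of $\m K^0$ is at least $2\delta_n$. For $\lambda\in\mathcal I_n$, the distance of $\lambda'$ from the spectrum is at least $\delta_n$, and $n_-(\bm\Delta)=\#\{j:\lambda_j(\m K^0)>\lambda\}$. The spectral theorem gives, for real $\bm x$,
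\[
 |\bm x^\top\{\cG(\lambda')-\cG(\lambda'+\mathrm i\delta_n)\}\bm x|\le\sqrt2\,|\operatorname{Im}\bm x^\top\cG(\lambda'+\mathrm i\delta_n)\bm x|.
\]
By (Y1), the right side tends to zero uniformly in $\lambda$ for an $\mathcal F$-measurable unit vector $\bm x$. Since $\bm\Delta^{-1}=\lambda'\m D^{1/2}\cG(\lambda')\m D^{1/2}$, polarization and (Y1) yield, uniformly on $\mathcal I_n$,
\[
 \m C^\top\bm\Delta^{-1}\m C=\m C^\top(\m Q-\sigma_n^{-1}\I)^{-1}\m C+o_{\Pp}(1).
\]
In the first row, \eqref{eq:L} and \eqref{eq:regular} show that the last matrix in \eqref{eq:count} tends to $\m L(\sigma_+)$. This limit is nonsingular and has $r+1+\iota$ positive eigenvalues. In the other rows, the last matrix in \eqref{eq:count0} has a positive definite limit. Lemma~\ref{lem:count} thus gives the same index for both signs in \eqref{eq:sandwich}, and
\begin{equation}\label{eq:samecount}
 \#\{j:\nu_j(\wh{\m T},\wh V)>\lambda\}=\#\{j:\lambda_j(\m K^0)>\lambda\}+\iota\qquad\text{for all }\lambda\in\mathcal I_n.
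\end{equation}
By (Y2), $|\lambda_k(\m K^0)-e_n|\le n^{-2/3+\varepsilon/2}$, and at most $n^{2\varepsilon}$ eigenvalues exceed $e_n-n^{-2/3+\varepsilon}$. So $\mathcal I_n$ contains a point on each side of $\lambda_k(\m K^0)$ within distance $5n^{2\varepsilon}\delta_n$. By \eqref{eq:samecount}, $\nu_{k+\iota}(\wh{\m T},\wh V)$ lies between these points. Since $\varepsilon$ is arbitrary, \eqref{eq:goal} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
In the third row $v=y^2$, so $s_n$ solves $n^{-1}\tr\{\La^2(s_n-\La)^{-2}\}=1$. By \eqref{eq:regular}, $\limsup\norm\La/s_n<1$. Under this condition, the largest eigenvalues of the real Wishart matrix $\m S_n$, centered at $e_n$ and multiplied by a deterministic factor of order $n^{2/3}$, converge jointly to $(\mathcal T_j)$ \citep{LS16,KY17}. Theorems~\ref{thm:repair} and~\ref{thm:stick} transfer this limit to $\cR$ and, for $r=0$ and $\zeta<\zeta_c$, to $\hR$. If $\zeta>\zeta_c$, Theorem~\ref{thm:transition} shows that the numerator of $\mathcal O(\hR)$ has a positive limit while its denominator tends to zero.
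\end{proof}

\end{document}
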